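# Learning a Permutation Group from Examples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Azhar and Reif showed that $O(n\log n)$ uniform random examples of an arbitrary group $G\le S_n$ yield its Sims' table in $O(n^3\log n)$ time, with high probability. Tests for membership, inclusion, and equality follow. We prove this theorem with a single potential function, whose expectation falls by at least a quarter with each example. After $m$ examples, the table is incomplete with probability at most $|G|^2(3/4)^m$. The proof needs no orbit computation, spanning tree, division into phases, or Chernoff bound.

By a separate argument, we also reduce the bounds to $4n+O(\log n)$ examples and $O(n^3)$ time.

## 1. INTRODUCTION

### 1.1. Motivation

Suppose that we are shown a few random symmetries of an object and wish to recognize all the others. There may be far too many to list. The table introduced by Sims [2] describes any group on $n$ points by at most $n^2$ permutations, and it decides membership in $O(n^2)$ time. The problem is to fill in this table.

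Polynomial time constructions from generators are given in [3,4]; see [5] for a general account. Constructions from random elements go back to Leon [6] and to Cooperman, Finkelstein and Sarawagi [7]. Azhar and Reif [1] treated the question as one of learning from positive examples. Our purpose is to prove their main theorem with as little machinery as possible.

### 1.2. The Learning Model

The learner knows $n\ge2$, but not the group $G\le S_n$. An *example* is a uniformly distributed element of $G$, and different examples are independent. Time is measured on a unit cost RAM, so a product or inverse of permutations costs $O(n)$. These are the hypotheses of the main theorem of [1]. Logarithms are to base 2, and $\alpha\ge1$ is an arbitrary constant.

### 1.3. Overview of Results and Organization

The main theorem of [1] (Theorems 4.3.1 and 4.4.1 there) makes two assertions about every $G\le S_n$. Each holds with probability at least $1-n^{-\alpha}$.

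1. A Sims' table can be built from $(\alpha+1)cn\log n$ examples in $O(n^3\log n)$ expected time, where $c$ is a sufficiently large constant.
2. Membership, inclusion, and equality can be decided from $O(n\log n)$ examples within the same time.

Section 2 gives the definitions and the elementary facts about cosets that we need. Section 3 proves both assertions, with $c=5$ and with worst-case running times. All of the work is in the proof of Theorem 3.2.1.

Section 4 is not needed for the main theorem. It uses a different argument to remove the factor $\log n$ from both bounds. None of our proofs relies on a cited result. The separate results of [1] on two-groups are not considered.

## 2. THE TOWER OF STABILIZERS

### 2.1. Rows, Tables, and Sifting

We write $e$ for the identity, and $(gr)(p)=g(r(p))$. Let $G_i$ be the subgroup of $G$ fixing each of $1,\dots,i$, so that
$$G=G_0\ge G_1\ge\dots\ge G_n=\{e\}.$$
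Let $\Omega_i$ be the orbit of $i$ under $G_{i-1}$, and put $d_i=|\Omega_i|$. Two elements of $G_{i-1}$ lie in the same left coset of $G_i$ exactly when they agree at $i$.

DEFINITION 2.1.1. ROWS AND TABLES. *An $i$th row is a set $R_i\subseteq G_{i-1}$ whose elements take distinct values at $i$. It is complete if $|R_i|=d_i$, that is, if it represents every left coset of $G_i$ in $G_{i-1}$. A table $R_1,\dots,R_n$ is a Sims' table if all its rows are complete.*

We store $R_i$ as an array indexed by the value at $i$.

DEFINITION 2.1.2. SIFTING. *To sift a permutation $g$ through $R_i$ is to replace it by $r^{-1}g$, where $r\in R_i$ has $r(i)=g(i)$. The sift fails if there is no such $r$.*

LEMMA 2.1.1. *We have $|G|=d_1\cdots d_n$. If $g$ is uniform in $G_{i-1}$, then*

1. *$g(p)$ is uniform in $\Omega_i$ for each $p\in\Omega_i$;*
2. *sifting $g$ through a fixed complete row $R_i$ gives a uniform element of $G_i$.*

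PROOF. The elements of $G_{i-1}$ carrying $p$ to a given point of $\Omega_i$ form a coset of the stabilizer of $p$. This gives (1). If $R_i$ is complete, then $(r,h)\mapsto rh$ is a bijection from $R_i\times G_i$ to $G_{i-1}$. This gives (2), and also $|G_{i-1}|=d_i|G_i|$. ∎

## 3. A RANDOMIZED ALGORITHM FOR PERMUTATION GROUPS

### 3.1. Earlier Constructions

Sifting supplies uniform elements of the stabilizers. The difficulty is to show that a few of them fill a row. We know of three earlier approaches.

- Azhar and Reif [1] merge the blocks of a partition of the points. They argue that each example makes substantial progress with constant probability, and apply a Chernoff bound. They then recover the row from a labelled spanning tree.
- The closest work is the random base change algorithm of [7]; see also [5, Sections 4.4 and 5.4]. It replaces a known part $A$ of an orbit by $A\cup g(A)$. The analysis treats sets below and above half of the orbit separately, converts expected gains into success probabilities, and applies a tail bound.
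- The second moment method of Erdős and Rényi [8] also handles one row at a time; compare the $\ell^2$ recursion in [9]. It tracks how often each point is reached by the $2^k$ subproducts of $k$ random elements.

We take the step $A\mapsto A\cup g(A)$ from [7]. The formula for its mean gain is standard (see [5,10]), and the sufficiency of $O(\log|G|)$ random elements is known from the work on base change. Reciprocals of set sizes have been used as potentials in the study of gossip processes [11,12].

What is new, to our knowledge, is a potential for the whole table that depends only on the row sizes. One inequality then covers small rows, nearly complete rows, and the passage from one row to the next. The algorithm has no parameters, and it treats all examples alike.

### 3.2. Constructing the Sims' Table

ALGORITHM 3.2.1. EXTEND AND SIFT.

INPUT: $m$ examples of $G\le S_n$.

OUTPUT: a table $R_1,\dots,R_n$.

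```
BEGIN
  R_i ← {e} for i = 1, ..., n;
  for each example g do
    for i = 1 to n do
      1. for each r that was in R_i before this step,
           add gr to R_i unless an element of R_i maps i to g(r(i));
      2. sift g through R_i;
  return R_1, ..., R_n
END
```

Since $e\in R_i$, Step 1 ensures that Step 2 never fails. Hence $g$ lies in $G_{i-1}$ when it reaches row $i$, and $R_i$ is always a row in the sense of Definition 2.1.1. A complete row never changes.

EXAMPLE 3.2.1. Let $G$ be the group of symmetries of a square with vertices $1,2,3,4$. The example $(1234)$ enters $R_1$. The next example, $(13)(24)$, doubles this row by adding $(13)(24)$ and $(1432)$. A third example, $(14)(23)$, sifts through $R_1$ to $(24)$, which enters $R_2$. The row sizes are now $4,2,1,1$, and the table is complete.

THEOREM 3.2.1. *For every $G\le S_n$, Algorithm 3.2.1 returns a Sims' table with probability at least $1-|G|^2(3/4)^m$. It takes $O(n^2m+n^3)$ time in the worst case.*

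PROOF. Give row $i$ the weight
$$w_i=1+\frac{d_i\,(d_i-|R_i|)}{|R_i|}.$$
This weight is at most $d_i^2$ initially, and it decreases as the row grows. It is at least 2 for an incomplete row, and equals 1 for a complete row. Put $W=w_1\cdots w_n$ while the table is incomplete, and $W=0$ afterwards.

Condition on the examples processed so far, and suppose that $i$ is the first incomplete row. Write $A=\{r(i):r\in R_i\}$, $a=|A|$, and $d=d_i$. The earlier rows are complete, so by Lemma 2.1.1 the next example reaches row $i$ as a uniform element $g$ of $G_{i-1}$. The row gains $y=|g(A)\setminus A|$ elements. Each of the $a$ points of $A$ is sent outside $A$ with probability $(d-a)/d$, so
$$0\le y\le a,\qquad \mathrm E[y]=\frac{a(d-a)}{d}.$$
The expected decrease of $w_i$ is therefore
$$\mathrm E\left[\frac{d^2}{a}-\frac{d^2}{a+y}\right]
=\mathrm E\left[\frac{d^2y}{a(a+y)}\right]
\ge\frac{d^2\,\mathrm E[y]}{2a^2}
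=\frac{w_i-1}{2}\ge\frac{w_i}{4}.\tag{1}$$
No other weight increases, so each example multiplies the expectation of $W$ by at most $3/4$. Initially $W\le\prod_i d_i^2=|G|^2$, and $W\ge1$ whenever the table is incomplete. After $m$ examples,
$$\mathrm{Prob}(\text{the table is incomplete})\le\mathrm E[W]\le|G|^2(3/4)^m.$$

For the running time, note that each test in Step 1 is one array lookup, and the product $gr$ is formed only when it is inserted. Apart from insertions, an example thus costs $O(n)$ per row. There are fewer than $n^2$ insertions in the whole run, and each costs $O(n)$. ∎

COROLLARY 3.2.1. *For $0<\delta<1$, any $m\ge5\log|G|+3\log(1/\delta)$ examples give a Sims' table with probability at least $1-\delta$. In particular,*
$$m=\lceil(5n+3\alpha)\log n\rceil\le5(\alpha+1)n\log n$$
*examples give a Sims' table in $O(n^3\log n)$ time, with probability at least $1-n^{-\alpha}$.*

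PROOF. Use $(3/4)^5<1/4$, $(3/4)^3<1/2$, and $|G|\le n^n$. ∎

### 3.3. Testing Membership, Inclusion, and Equality

THEOREM 3.3.1. *Given $x\in S_n$ and $O(n\log n)$ examples of each of $G,H\le S_n$, we can decide whether $x\in G$, whether $H\le G$, and whether $H=G$ in $O(n^3\log n)$ worst-case time. All answers are correct with probability at least $1-n^{-\alpha}$.*

PROOF. Put $\delta=n^{-\alpha}/4$. By Corollary 3.2.1, we can build tables for $G$ and $H$ within these bounds, each incomplete with probability at most $\delta$. Suppose that both are complete.

To test $x\in G$, sift $x$ through the rows of $G$ in order, in $O(n^2)$ time. If $x\in G$, no sift fails. Conversely, if no sift fails, the result fixes every point. Then $x$ is a product of table entries, and so lies in $G$.

To test $H\le G$, test $\lceil\log(1/\delta)\rceil$ new examples of $H$ for membership in $G$. If $H\le G$, they all pass. Otherwise $G\cap H$ has index at least 2 in $H$, and they all pass with probability at most $\delta$. Equality consists of two inclusions. The total error probability is at most $4\delta$. ∎

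If $H$ is given by $k$ generators, we test those instead, in $O(n^2k)$ time. This completes the proof of the main theorem.

REMARK 3.3.1. Suppose only that the examples lie in $G$ and that each one, given its predecessors, takes every value with probability at least $\lambda/|G|$. The decrease of $W$ is never negative, so its mean is at least $\lambda$ times its mean in the uniform case. The failure probability is then at most $|G|^2(1-\lambda/4)^m$.

REMARK 3.3.2. Inequality (1) also gives the parallel bound of [1, Lemma 5.3.4]. Build the rows in order, extending each with its own $k=\lceil(\alpha+3)\log n\rceil$ examples and then sifting all unused examples through it. Once the earlier rows are complete, each extension at least halves $\mathrm E[w_i-1]$. The total failure probability is thus at most $n^3 2^{-k}\le n^{-\alpha}$. On a CRCW PRAM with $n^2$ processors, an extension takes $O(1)$ time and the sifting takes $O(k)$ time per row. The total time is $O(n\log n)$.

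## 4. LEARNING FROM LINEARLY MANY EXAMPLES

### 4.1. Computing Orbits

We now reuse one list of examples at every level of the tower, keeping its entries independent and uniform. The whole list is then available for each row, so a crude estimate for orbits is enough.

LEMMA 4.1.1. *With probability at least $1-2^{n-k}$, the subgroup generated by $k$ examples of $K\le S_n$ has the same orbits as $K$.*

PROOF. Otherwise all the examples preserve some set of points that $K$ does not preserve. There are at most $2^n$ such sets, and the stabilizer of each has index at least 2 in $K$. ∎

By the *orbit procedure* for a list of $k$ permutations, we mean breadth-first search along the edges $p\to g(p)$, with $g$ in the list. Each search starts at the least unvisited point $q$ and sets $\tau_q=e$. On first reaching $g(p)$ from $p$, it sets $\tau_{g(p)}=g\tau_p$. In $O(nk+n^2)$ time, this finds the orbits of the generated group, together with elements $\tau_p$ carrying the least point of the orbit of $p$ to $p$.

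### 4.2. Reusing the Examples

The products in Step 3 below have the form of Schreier generators. The count of discarded entries is akin to the forest bound in Jerrum's representation [4].

ALGORITHM 4.2.1. SIMS' TABLE WITH REUSE.

INPUT: a list $L$ of $2n+s$ examples of $G$, where $s\ge1$, and a reserve of $2n$ further examples.

OUTPUT: a table $R_1,\dots,R_n$.

BEGIN

For $i=1$ to $n$ do the following.

1. Run the orbit procedure on $L$. Let $R_i$ consist of the $\tau_p$ with $p$ in the orbit of $i$.
2. Classify the entries $g$ of $L$ by the value $g(i)$, and call the first entry of each class its *leader*. Replace every other entry $g$ by $h^{-1}g$, where $h$ is its leader. Let $P$ be the list of these new entries.
3. Run the orbit procedure on $P$. Classify the leaders $g$ by the orbit containing $g(i)$, and call the first leader of each class its *head*. Replace every other leader $g$ by $h^{-1}ug$, where $h$ is its head and $u=\tau_{h(i)}\tau_{g(i)}^{-1}\in\langle P\rangle$.
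4. Replace each head by an unused reserve example, sifted through $R_1,\dots,R_i$. Report failure if a sift fails or the reserve runs out.

Return $R_1,\dots,R_n$.

END

Every replacement at stage $i$ lies in $G_i$. Hence $L$ lies in $G_{i-1}$ at the start of stage $i$. In Step 1, the point $i$ is therefore least in its orbit, and $R_i$ is a row.

THEOREM 4.2.1. *Algorithm 4.2.1 returns a Sims' table with probability at least $1-2n2^{-s}$. It uses at most $4n+s$ examples and $O(n^2(n+s))$ time.*

PROOF. We analyze a modified process that has an unlimited reserve and, in Step 1, completes any incomplete row by a fixed rule. By Lemma 2.1.1, its Step 4 produces uniform elements of $G_i$, independent of each other and of the past.

We claim that at the start of stage $i$, the entries of $L$ are independent and uniform in $G_{i-1}$. This holds for $i=1$. Assume it for $i$, and condition on all the values $g(i)$. The positions of the leaders are now fixed, and the entries are independent, each uniform on its left coset of $G_i$. For any values of the leaders, Step 2 maps the cosets of the other entries bijectively onto $G_i$. Thus $P$ consists of independent uniform elements of $G_i$, and is independent of the leaders.

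Now condition on $P$ as well. This fixes the positions of the heads and the multipliers $u$, while the leaders remain independent and uniform on their cosets. For any values of the heads, Step 3 maps the cosets of the other leaders bijectively onto $G_i$. After Step 4, the entries in the leaders' positions are therefore independent and uniform in $G_i$, whatever $P$ is. This proves the claim.

There are at most $n$ leaders, so $P$ has at least $n+s$ entries. Apply Lemma 4.1.1 twice at each stage. With probability at least $1-2n2^{-s}$, Step 1 always finds the orbits of $G_{i-1}$, and Step 3 always finds those of $G_i$. Suppose that this happens. Then no row needs to be completed.

Let $o_i$ be the number of orbits of $G_i$. The heads at stage $i$ correspond to distinct $G_i$-orbits inside the single $G_{i-1}$-orbit $\Omega_i$. There are thus at most $1+o_i-o_{i-1}$ of them. The number of reserve examples used is at most
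$$\sum_{i=1}^n(1+o_i-o_{i-1})=n+o_n-o_0<2n.$$
Neither modification has come into play, so the actual algorithm returns the same Sims' table.

Steps 1–3 cost $O(n(n+s))$ per stage. Each of the at most $2n$ reserve examples costs $O(n^2)$ to sift. The time bound follows. ∎

COROLLARY 4.2.1. *With probability at least $1-n^{-\alpha}$, we can construct a Sims' table and decide membership, inclusion, and equality in $O(n^3)$ time, using $4n+O(\log n)$ examples of each group.*

PROOF. In the proof of Theorem 3.3.1, build the tables by Algorithm 4.2.1 with $s=\lceil\log(2n/\delta)\rceil$. ∎

REMARK 4.2.1. The group generated by $\lfloor n/2\rfloor$ disjoint transpositions has no smaller generating set. The number of examples is therefore optimal up to a constant factor, among algorithms whose table entries lie in the group generated by their examples.
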